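# Deceptive updating and the chord of an exponential

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaifman and Vasudevan call an updating method deceptive if some fixed event loses probability whenever the method changes the prior. On a finite space, they showed that minimizing information (infomin) is deceptive under non-degenerate conditional-probability constraints. For expected-value constraints and the uniform prior, they gave a necessary condition and a sufficient condition for deceptiveness. We give simpler proofs of these results, valid for every strictly positive prior. The sufficient condition follows by comparing an exponential with one of its chords. The conditional-probability theorem follows from the same inequality with prior and posterior interchanged. The necessary condition says that a derivative vanishes at a maximum. We also condense their argument for other measures of information, and give a counterexample to a strengthening of the sufficient condition that they suggested.

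**Keywords** Deceptive updating · Minimal information · Judy Benjamin problem · Exponential tilting · Convexity

## 1 Introduction

Let $\Omega$ be a finite set of possibilities, and suppose that an agent's degrees of belief are given by a strictly positive probability $Pr$ on its subsets.¹ The agent is about to learn which constraint, out of a family indexed by $\lambda$, her new probability must satisfy. We consider two kinds of families:

(i) *Conditional-probability constraints:* $P(B|A)=\lambda$, for fixed events $A,B$ and $\lambda\in[0,1]$.

(ii) *Expected-value constraints:* $E_P(X)=\lambda$, for a fixed non-constant random variable $X$, with minimum $m$ and maximum $M$, and $\lambda\in[m,M]$.

The *infomin* update $Pr_\lambda$ is the probability $P$ that satisfies the constraint at the least cost, the cost being

$$D_{KL}(Pr,P)=\sum_{\omega}P(\omega)\log\frac{P(\omega)}{Pr(\omega)}.$$

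Each family has given rise to an objection. Friedman and Shimony (1971) and Shimony (1973) showed that, if $X$ takes at least three values, the uniform prior is not a non-trivial mixture of its updates under (ii). In the Judy Benjamin problem, van Fraassen (1981) found that updating under (i) lowers the probability of $A$, and Seidenfeld (1987) proved that this is a general effect. Gaifman and Vasudevan (2012), henceforth GV, based their criticism of infomin on the following property.

**Definition 1.1** An event $A$ is *always decreasing* if $Pr_\lambda(A)<Pr(A)$ whenever $Pr_\lambda\ne Pr$. The updating is *deceptive* if there is such an event.

GV treat the two families by unrelated methods: an analysis of competing costs for (i), and two appendices of estimates for (ii). Our aim is to show that one short inequality accounts for their always decreasing events in both cases. The inequality has to be proved for arbitrary positive probabilities, because in case (i) we apply it to the *posterior*.

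The inequality is established in Sect. 2. Section 3 proves GV's Theorems 5.1 and 5.2, on conditional probabilities. Section 4 proves their Theorems 6.2 and 6.3, on expected values, without assuming that the prior is uniform, an extension which they left for further investigation. Section 5 compares the proofs with earlier ones. We do not discuss higher order probabilities.

## 2 Tilting a probability

Fix a non-constant $X$. For a strictly positive probability $P$ and a real number $\beta$, the *tilt* of $P$ by $\beta$ is

$$P^\beta(\omega)=\frac{e^{\beta X(\omega)}}{E_P(e^{\beta X})}\,P(\omega).$$

A tilt is strictly positive, and it can be undone: $(P^\beta)^{-\beta}=P$.

Like GV, we use the standard description of infomin updates (see Csiszár 1975). Its proof is recalled in the Appendix.

**Fact 2.1** *(a) For non-empty $C$, the update under $P(C)=1$ is $Pr(\,\cdot\,|C)$. (b) The updates under $E_P(X)=\lambda$, as $\lambda$ ranges over $(m,M)$, are exactly the tilts of $Pr$.*

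The next two notions are GV's, with $P$ in place of the uniform prior. We write $\bar A$ for the complement of $A$.

**Definition 2.1** A non-empty event $A$ is a *mean event for $P$* if $E_P(X|A)=E_P(X)$. It is an *interval event* if $A=\{a\le X\le b\}$ for some $a,b$.

If $A\neq\Omega$ is a mean event, then so is $\bar A$, since $E_P(X)$ is a weighted average of the two conditional means.

**Lemma 2.2** *Let $P$ be strictly positive, and let $A\ne\Omega$ be an interval event that is a mean event for $P$. Then $P^\beta(A)<P(A)$ for every $\beta\ne0$.*

*Proof* Write $A=\{a\le X\le b\}$. As $\Omega$ is finite, we can take $a<b$. Let $\varphi(x)=e^{\beta x}/E_P(e^{\beta X})$, and let $\ell$ be the affine function that agrees with $\varphi$ at $a$ and $b$. By strict convexity, $\varphi(X)\le\ell(X)$ on $A$ and $\varphi(X)>\ell(X)$ on $\bar A$. Since $X$ has the same conditional mean $\mu$ on both events,

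$$\frac{P^\beta(A)}{P(A)}=E_P(\varphi(X)|A)\;\le\;\ell(\mu)\;<\;E_P(\varphi(X)|\bar A)=\frac{P^\beta(\bar A)}{P(\bar A)}.$$

So tilting lowers the odds on $A$. ∎

## 3 Conditional-probability constraints

Throughout this section, $\emptyset\subsetneq B\subsetneq A\subsetneq\Omega$.

**Theorem 3.1** (Seidenfeld 1987; GV, Theorem 5.1) *For every strictly positive prior, $A$ is always decreasing under infomin updating on the constraints $P(B|A)=\lambda$, $\lambda\in[0,1]$.*

*Proof* If $\lambda$ is $0$ or $1$, the update conditionalizes on the complement of $B$ or of $A\setminus B$, by Fact 2.1(a). This removes a non-empty proper part of $A$ and nothing else, so the probability of $A$ falls.

Let $0<\lambda<1$ and $Pr_\lambda\ne Pr$. Put

$$X=1\ \text{ on } B,\qquad X=0\ \text{ on } A\setminus B,\qquad X=\lambda\ \text{ on }\bar A.$$

Since $E_P(X)-\lambda=P(B)-\lambda P(A)$, the constraint says that $E_P(X)=\lambda$ and $P(A)>0$. Every tilt meets the second requirement, so Fact 2.1(b) gives $Pr_\lambda=Pr^\beta$, with $\beta\ne0$.

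Now $\bar A=\{X=\lambda\}$ is an interval event, and it is a mean event *for $Pr_\lambda$*. As $Pr$ is the tilt of $Pr_\lambda$ by $-\beta$, Lemma 2.2 yields $Pr(\bar A)<Pr_\lambda(\bar A)$. ∎

GV also extend this result to other costs $D$, where it is understood that $D\ge0$ and $D(P,P)=0$. Nothing else in this paper depends on the extension. We include it for completeness, with their argument condensed into one chain of inequalities.

Let $p=Pr(A)$. For a probability $Q$ with $Q(A)>0$, and for $0<t\le1$, put

$$S_t=t\,Pr(\cdot|A)+(1-t)\,Pr(\cdot|\bar A),\qquad Q_t=t\,Q(\cdot|A)+(1-t)\,Pr(\cdot|\bar A).$$

Thus $u(t)=D(Pr,S_t)$ is the cost of giving $A$ the weight $t$, and $v_Q(t)=D(S_t,Q_t)$ is the cost of then redistributing that weight inside $A$. We need only the following parts of GV's three conditions.

**(UNI)** $u$ is differentiable on $(0,1)$ and takes its least value at $p$.

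**(CM)** If $Q(\cdot|A)\ne Pr(\cdot|A)$, then $v_Q$ is increasing on $(0,1]$ and has a positive derivative at $p$.

**(CCO)** There is a differentiable $F(t,u,v,w)$, increasing in each of $u,v,w$, with $\partial F/\partial t\ge0$ and $\partial F/\partial v>0$ when $w=0$, such that for every $Q$ with $q=Q(A)>0$,

$$D(Pr,Q)=F\big(q,\,u(q),\,v_Q(q),\,D(Q_q,Q)\big).$$

**Theorem 3.2** (GV, Theorem 5.2) *Let $Pr$ be strictly positive and let $D$ satisfy these conditions. If $\lambda\ne Pr(B|A)$ and $Q$ minimizes $D(Pr,Q)$ subject to $Q(B|A)=\lambda$, then $Q(A)<Pr(A)$.*

When $\lambda=Pr(B|A)$, the prior is left unchanged, by GV's standing convention.

*Proof* Each $Q_t$ satisfies the constraint, at the cost $g(t)=F(t,u(t),v_Q(t),0)$. Since $u'(p)=0$ and $v_Q'(p)>0$, the chain rule gives $g'(p)>0$. Suppose that $q=Q(A)\ge p$. Then monotonicity gives, for small $\varepsilon>0$,

$$D(Pr,Q)\ \ge\ g(q)\ \ge\ g(p)\ >\ g(p-\varepsilon),$$

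which contradicts the minimality of $Q$. ∎

## 4 Expected-value constraints

In this section $Pr$ is any strictly positive prior, $X$ is non-constant, and the updating is by infomin on the constraints $E_P(X)=\lambda$, $\lambda\in[m,M]$. We write $E$ for $E_{Pr}$. For uniform $Pr$, the two theorems below are GV's Theorems 6.2 and 6.3.

**Theorem 4.1** *Every always decreasing event is a mean event for $Pr$.*

*Proof* Let $A$ be always decreasing. Some update differs from $Pr$, so $A\neq\emptyset$. Since every tilt is an update, the function

$$\beta\mapsto Pr^\beta(A)=\frac{E(1_Ae^{\beta X})}{E(e^{\beta X})}$$

has a maximum at $0$. Its derivative there, $E(1_AX)-Pr(A)E(X)$, must vanish. ∎

As $\Omega$ cannot lose probability, we obtain:

**Corollary** *If $\Omega$ is the only mean event for $Pr$, the updating is not deceptive.*

For interval events other than $\Omega$, the necessary condition is also sufficient.

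**Theorem 4.2** *An interval event $A\ne\Omega$ that is a mean event for $Pr$ is always decreasing.*

*Proof* For $m<\lambda<M$, apply Fact 2.1(b) and Lemma 2.2.

For $\lambda=M$, the update is concentrated on $\{X=M\}$. If $A=\{a\le X\le b\}$ met this set, we would have $X<a$ throughout $\bar A$, and the conditional means on $A$ and $\bar A$ would differ. Hence $Pr_M(A)=0<Pr(A)$. The case $\lambda=m$ is symmetric. ∎

GV suggest that, for the uniform prior, it might suffice for the mean event $A$ to be *interior*, that is, to satisfy $m<X<M$ on $A$. It does not. Take seven equally probable points, on which $X$ has the values

$$-4,\ -3,\ -1,\ 0,\ 1,\ 3,\ 4.$$

Then $A=\{|X|=3\}$ is an interior mean event. The tilt by $\log2$ is an infomin update, and its probabilities are proportional to $1,2,8,16,32,128,256$. It raises the probability of $A$ from $2/7$ to $130/443$.

## 5 A brief comparison with earlier proofs

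The ingredients of Lemma 2.2 are old. Convexity of the exponential underlies the Friedman–Shimony objection (see the exposition in Yu 2025). Comparing two distributions with equal means by subtracting a chord is an elementary case of the sign-change method of Karlin and Novikoff (1963).

The closest earlier argument is GV's Appendix B, which also uses a chord. They split $\bar A$ into two tails and replace each tail by its mean. They then prove an auxiliary inequality for the chord through these two means, and return to the tails by Jensen's inequality. Drawing the chord at the ends of the interval makes these steps unnecessary: the comparison then holds point by point, both inside and outside $A$, and the weights of the points play no role.

For the necessary condition, GV's Appendix A also examines small values of $\beta$, using Jensen's inequality and a Taylor expansion with an estimate of the remainders. Differentiating the probability of $A$ itself replaces all of this.

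For Theorem 3.1, Seidenfeld passes from uniform priors to rational ones by refining the space, and then takes limits (see GV, footnote 27). GV prove Theorem 3.2 and check its three hypotheses for $D_{KL}$. One can also solve the minimization explicitly and inspect the solution. Our proof needs no approximation, cost decomposition or computation of $\beta$. It is well known that a conditional-probability constraint is linear. The further observation, for which we know no earlier source, is that $\bar A$ is a mean interval event for the posterior. The Judy Benjamin effect is therefore the expected-value effect, seen on the way back from the posterior to the prior.

## Appendix

We recall the usual proof of Fact 2.1 (for a recent account of the method, see Dymetman 2026). It rests on Gibbs' inequality: $D_{KL}(R,P)\ge0$, with equality exactly when $P=R$.

(a) If $P(C)=1$, then

$$D_{KL}(Pr,P)=D_{KL}(Pr(\cdot|C),P)-\log Pr(C),$$

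so the unique minimizer is $Pr(\cdot|C)$.

(b) Given $\beta$, let $\lambda$ be the mean of $X$ under $Pr^\beta$. If $E_P(X)=\lambda$, then

$$D_{KL}(Pr,P)=D_{KL}(Pr^\beta,P)+\beta\lambda-\log E_{Pr}(e^{\beta X}),$$

so the unique minimizer is $Pr^\beta$. This mean $\lambda$ lies in $(m,M)$, is continuous in $\beta$, and tends to $m$ and $M$ as $\beta$ tends to $-\infty$ and $+\infty$, respectively. It therefore takes every value in $(m,M)$. ∎

## Note

¹ As in GV (Sect. 5), points of prior probability zero are deleted at the outset, since updating never gives them positive probability. Conditions such as $A\ne\Omega$ refer to the space that remains.
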